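# Random Walks Go Positional: Return Probabilities Encode the Edges of Almost Every Regular Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The random-walk structural encoding (RWSE) labels each node of a graph with the probabilities that a random walk returns to it. It is usually contrasted with positional encodings, which tell a model where nodes lie relative to one another. We prove that on random $d$-regular graphs, for every fixed $d\ge3$, RWSE is itself positional. After a fixed affine map, the inner product of two encodings of length $O(\log n)$ approximates an explicit kernel that decays with graph distance, simultaneously for all pairs of nodes. Adjacency can therefore be decided from two encodings alone, and the whole graph can be recovered from their histogram without message passing. For $d\ge7$, thresholding one inner product suffices. The logarithmic length is optimal up to a constant factor.

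## 1 Introduction

Graph neural networks and graph transformers are standard tools for learning from relational data, and both depend on their initial node features. Message passing from constant features is no stronger than the Weisfeiler–Leman (WL) test [25], which gives the same color to every node of every $d$-regular graph. A transformer with no edge input sees the graph only through its node features.

A common remedy is the random-walk structural encoding [9, 21], which gives each node the diagonal entries of the first few powers of the transition matrix. It is deterministic, permutation equivariant, and free of the sign ambiguity of eigenvectors. The heat kernel signature [23] is its continuous-time counterpart.

These advantages appear to come at a price, since all off-diagonal entries are discarded. Return probabilities reveal the magnitudes of eigenvector entries [26], but do not display their relative signs. They are accordingly classified as *structural* and not *positional* [21], and structural node representations cannot predict links in the worst case [22]. Whether strong structural encodings can stand in for message passing has been studied empirically [10]. To our knowledge, the basic theoretical question has remained open on the class where WL sees nothing: *do the return probabilities of a typical regular graph determine its edges, and how long must the walks be?*

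We show that they do, and that the required length is $\Theta(\log n)$. The number of long closed walks at a node fluctuates around its mean, and nearby nodes share part of this fluctuation. Logarithmically many lengths suffice to measure the shared part for every pair.

**Contributions.**

- We prove square-root cancellation for the number of non-backtracking walks of logarithmic length between all pairs of nodes.
- We determine the inner products of affinely transformed RWSE vectors, uniformly over all pairs.
- We obtain an efficient decoder that recovers almost every $d$-regular graph from encodings of length $O(\log n)$, and show that length $(1-\varepsilon)\log_{d-1}n$ is insufficient for any decoder.

## 2 Preliminaries

**Random regular graphs.** Fix $d\ge3$ and put $q=d-1$. In Sections 3 and 4, $G$ is a uniformly random simple $d$-regular graph on $n$ vertices, with $dn$ even and adjacency matrix $A$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

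**Return probabilities.** The encoding of length $t$ is
$$\mathrm{RW}_t(v)=\big((A/d)^k(v,v)\big)_{k=1}^{t}.$$
Its *histogram* is the multiset of these vectors over all vertices. Decoders may depend on $n$ and $d$.

**Non-backtracking walks.** A walk is non-backtracking if it never reverses the edge it has just used. Let $A_k(u,v)$ count such walks of length $k$ from $u$ to $v$. Each row of $A_k$ sums to $N_k$, where $N_0=1$ and $N_k=dq^{k-1}$. We have $A_k=P_k(A)$, with
$$\sum_{k\ge0}P_k(\lambda)z^k=\frac{1-z^2}{1-\lambda z+qz^2}.$$
Let $\tau_k(\lambda)=T_k(\lambda/2\sqrt q)$, where $T_k$ is the Chebyshev polynomial. Writing $\zeta=\sqrt q\,z$,
$$1+2\sum_{k\ge1}\tau_k\,\zeta^k=F(\zeta)\sum_{k\ge0}P_k\,z^k,\qquad F(\zeta)=\frac{1-\zeta^2}{1-\zeta^2/q}.\tag{1}$$

**Kesten–McKay law.** The spectral measure $\rho$ of the $d$-regular tree is given by
$$d\rho=\frac{d}{2\pi q}|F(e^{i\theta})|^2\,d\theta,\qquad\lambda=2\sqrt q\cos\theta,\quad0\le\theta\le\pi.\tag{2}$$
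It has a bounded density in $\lambda$. The $P_k$ are orthogonal for $\rho$, with $\int P_k^2\,d\rho=N_k$.

**Eigenvalue rigidity.** Let $d=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$. We use the following consequence of the main theorem of Huang, McKenzie and Yau [16]. For every $\varepsilon>0$, w.h.p.
$$|\lambda_i-\gamma_i|\le n^{-2/3+\varepsilon}\qquad(2\le i\le n),\tag{3}$$
where the $\gamma_i\in[-2\sqrt q,2\sqrt q]$ are deterministic and $\rho([\gamma_i,\infty))=i/n+O(1/n)$.

## 3 Geometry of return probabilities

Eigenvalue bounds give $|A_k(u,v)-N_k/n|\le n^{o(1)}\sqrt{N_k}$ for $k=O(\log n)$. The signal we need is smaller by a factor of $\sqrt n$, so we first control walk counts at that scale.

**Theorem 1.** *For all $\varepsilon,C>0$, w.h.p.*
$$\Big|A_k(u,v)-\frac{N_k}{n}\Big|\le n^{\varepsilon}\sqrt{\frac{N_k}{n}}$$
*for all vertices $u,v$ and all $4\log_qn\le k\le C\log n$.*

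Proof outline (details in Appendix A.3):

1. We remove a patch around $u,v$ and view $G$ as a smaller random graph $H$, into which the patch is inserted along random edges.
2. Up to a small error, the centered count in $G$ is a quadratic form in centered counts of shorter walks in $H$.
3. A martingale bound extends the range of lengths by a fixed multiple of $\log n$. We iterate a bounded number of times.

Define the *Chebyshev features* and their correlations by
$$X_k(v)=\sqrt n\Big(\tau_k(A)(v,v)-\frac{\tau_k(d)}{n}\Big),\qquad S_j(u,v)=\frac1K\sum_{k=K+1}^{2K}X_k(u)X_{k+j}(v).$$
Each $X_k(v)$ is a fixed affine function of $\mathrm{RW}_k(v)$. Put
$$r=\Big\lfloor\frac{\log_qn}{10}\Big\rfloor,\qquad s_{uv}=\sum_{0\le m\le r/3}A_m(u,v)\frac{P_m}{N_m}.$$

**Theorem 2.** *For every $\eta>0$ and integer $J\ge0$ there is $C$ such that, with $K=\lceil C\log n\rceil$, w.h.p.*
$$\Big|S_j(u,v)-\int s_{uv}^2\,\tau_j\,d\rho\Big|\le\eta$$
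*for all $u,v$ and all $0\le j\le J$. In particular,*
$$\Big|S_0(u,v)-\sum_{0\le m\le r/3}\frac{A_m(u,v)^2}{N_m}\Big|\le\eta.\tag{4}$$

Proof outline (details in Appendix A.4):

1. Inserting the patch one edge at a time turns the features of $u$ and $v$ into a vector martingale. Theorem 1, in a form proved for $H$, makes its steps small and its covariances almost deterministic.
2. A resolvent identity inside the patch evaluates the total covariance.
3. Quadratic forms of the martingale concentrate with failure probability $e^{-cK}$, which permits a union bound over all pairs.

Away from short cycles, the sum in (4) is approximately $1,\ 1/d,\ 1/(dq),\dots$ at distances $0,1,2,\dots$. The inner product of two encodings thus measures how close the nodes are.

## 4 Expressive power without message passing

**Theorem 3.** *For every $d\ge3$ there are constants $C,C'$ and a polynomial-time decoder with the following property. Let $t=\lceil C\log n\rceil$. W.h.p., for all pairs $u,v$, the decoder determines from $\mathrm{RW}_t(u)$ and $\mathrm{RW}_t(v)$ whether $u=v$ and whether $u,v$ are adjacent. It remains correct if every input coordinate is perturbed by at most $n^{-C'}$.*

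*For $d\ge7$, with $K$ a sufficiently large multiple of $\log n$, w.h.p. distinct vertices $u,v$ are adjacent exactly when $S_0(u,v)>0.9/d$.*

Proof outline (details in Appendix A.5):

1. The short-walk counts $A_m(u,v)$ are at most $2$. For $d\ge7$, this leaves a gap in (4).
2. For every $d$, the function $s_{uv}^2$ determines these counts. By compactness, finitely many of its approximate moments determine $A_0(u,v)$ and $A_1(u,v)$.

The histogram of $\mathrm{RW}_t$ is therefore a complete isomorphism invariant on a $1-o(1)$ fraction of the $d$-regular graphs. On that set, every graph invariant is a function of the histogram. The restriction to almost all graphs is necessary.

**Example 1.** In a vertex-transitive graph all encodings coincide, so no function of two encodings separates edges from non-edges.

The order of the length cannot be improved either.

**Theorem 4.** *Fix $\varepsilon>0$ and let $t\le(1-\varepsilon)\log_qn$. Every function of the histogram of $\mathrm{RW}_t$ outputs a graph isomorphic to $G$ with probability $o(1)$.*

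The proof, a counting argument, is in Appendix A.6.

**Heat kernel features.** Heat kernel diagonals at $t=O(\log n)$ times also determine the edges. Let $E_h=e^{-h(dI-A)}$ and $\tilde P=I+(E_h-I)/(hd)$. Comparing eigenvalues gives $\|\tilde P\|\le1$ and $\|\tilde P-A/d\|\le2hd$, so $\|\tilde P^k-(A/d)^k\|\le2khd$. The matrix $\tilde P^k$ is a linear combination of $I,E_h,\dots,E_{kh}$. With $h=n^{-C'-1}$, the diagonals of $E_h,\dots,E_{th}$ supply the input of Theorem 3 to the required accuracy.

## 5 Related works

**Spectral encodings.** Dwivedi et al. [9] use return probabilities as node features and discuss the assumption that they distinguish nodes. Theorem 3 proves this assumption for almost all regular graphs. Lim et al. [19] show that sign- and basis-invariant networks approximate these features. The closest identification results known to us concern dense random graphs, which are determined by spectral angle invariants [2] and by the generalized spectrum [24]. They exploit the interaction of $A$ with the all-ones vector, which is trivial for regular graphs.

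**Random regular graphs.** Bollobás [7] distinguishes their vertices by distance sequences. Li et al. [18] distinguish random regular graphs by combining distance encodings with message passing. Both methods use the edges to produce a fingerprint. Theorem 3 goes in the reverse direction and recovers the edges from node features.

**Sources of the technique.** Our patch insertion adapts the local resampling of Bauerschmidt, Huang and Yau [5, 17]. Excluding small subgraphs with two cycles follows Friedman [13] and Bordenave [8]. Preserving an eigenvalue bound under deletion and re-matching follows Alon [1]. The kernel in Theorem 2 is the one predicted by the Gaussian wave model of eigenvectors [11], and is related to the average mixing matrix [14]. Gaussian limits are known for almost eigenvectors [3] and edge eigenvectors [15], but they do not give estimates for all pairs at logarithmic walk lengths.

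## 6 Discussion

On random regular graphs, the diagonals of logarithmically many matrix powers retain the entire edge set, and bilinear scores of the kind used in attention expose it. The result has three limitations. It is asymptotic, and we do not determine the best constant in front of $\log n$. The affine map has polynomially large coefficients, so it needs $O(\log n)$ bits per coordinate, and we do not show that training finds it. Finally, we prove injectivity within a set of probability $1-o(1)$, which leaves open whether an atypical graph can share the histogram of a typical one.

## References

[1] N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 2021.

[2] V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On a hierarchy of spectral invariants for graphs. *STACS*, 2024.

[3] Á. Backhausz, B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 2019.

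[4] H. Bass. The Ihara–Selberg zeta function of a tree lattice. *Internat. J. Math.*, 1992.

[5] R. Bauerschmidt, J. Huang, H.-T. Yau. Local Kesten–McKay law for random regular graphs. *Comm. Math. Phys.*, 2019.

[6] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.

[7] B. Bollobás. Distinguishing vertices of random graphs. *Ann. Discrete Math.*, 1982.

[8] C. Bordenave. A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. *Ann. Sci. Éc. Norm. Supér.*, 2020.

[9] V. P. Dwivedi, A. T. Luu, T. Laurent, Y. Bengio, X. Bresson. Graph neural networks with learnable structural and positional representations. *ICLR*, 2022.

[10] F. Eijkelboom, E. Bekkers, M. Bronstein, F. Di Giovanni. Can strong structural encoding reduce the importance of message passing? arXiv:2310.15197, 2023.

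[11] Y. Elon. Eigenvectors of the discrete Laplacian on regular graphs: a statistical approach. *J. Phys. A*, 2008.

[12] D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[13] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[14] C. Godsil. Average mixing of continuous quantum walks. *J. Combin. Theory A*, 2013.

[15] Y. He, J. Huang, H.-T. Yau. Gaussian waves and edge eigenvectors of random regular graphs. arXiv preprint, 2025.

[16] J. Huang, T. McKenzie, H.-T. Yau. Optimal eigenvalue rigidity of random regular graphs. arXiv:2405.12161, 2024.

[17] J. Huang, H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. *Comm. Pure Appl. Math.*, 2024.

[18] P. Li, Y. Wang, H. Wang, J. Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.

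[19] D. Lim et al. Sign and basis invariant networks for spectral graph representation learning. *ICLR*, 2023.

[20] E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. *Geom. Funct. Anal.*, 2016.

[21] L. Rampášek et al. Recipe for a general, powerful, scalable graph transformer. *NeurIPS*, 2022.

[22] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.

[23] J. Sun, M. Ovsjanikov, L. Guibas. A concise and provably informative multi-scale signature based on heat diffusion. *Comput. Graph. Forum*, 2009.

[24] Z. Xiang. Almost all graphs are determined by their generalized spectrum. arXiv:2610.11047, 2026.

[25] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

[26] Z. Zhang, M. Wang, Y. Xiang, Y. Huang, A. Nehorai. RetGK: graph kernels based on return probabilities of random walks. *NeurIPS*, 2018.

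## A Proofs

We work in the configuration model, a uniform perfect matching of $d$ half-edges per vertex. It is simple with probability bounded below, and is then a uniform regular graph [6]. We allow $n'=(1-o(1))n$ vertices, while $r$ and the following parameters remain tied to $n$:
$$\ell=\lfloor10^{-4}\log_qn\rfloor,\qquad\sigma=q^{-r/4}=\Theta(n^{-1/40}),\qquad\omega_k=q^{-(k+\min(k,2r))/8}+n^{-1/2}.$$
Note that $\omega_{k-m}\le q^{m/4}\omega_k$.

All walks below are non-backtracking, and $n$ is large. The variable $z$ marks length, $\zeta=\sqrt q\,z$, and $[\zeta^k]$ extracts a coefficient. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$.

We use Hoeffding's inequality and Freedman's inequality [12]. The latter says that a martingale started at $0$, with steps at most $b$ in absolute value and total conditional variance at most $V$, reaches absolute value $t$ with probability at most $2\exp(-t^2/(2V+2bt))$.

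### A.1 Walks in good graphs

Index matrices by half-edges. Let $M$ be the matching matrix. Let $R(x,y)=1$ if $x\ne y$ share a vertex, and $R(x,y)=0$ otherwise. Put
$$B_k=R(MR)^k,\qquad w_k=q^{-(k+1)/2}\Big(B_k-\frac{q^{k+1}}{dn'}\mathbf1\mathbf1^\top\Big).$$
Thus $B_k(x,y)$ counts walks of length $k$ that can be preceded by an arrival through $x$ and followed by a departure through $y$. The matrix $w_k$ is symmetric with zero row sums.

Since $M^2=I$ and $R^2=(q-1)R+qI$, we have $B_sB_t=(q-1)B_{s+t}+qB_{s-1}B_{t-1}$ for $s,t\ge1$, and $B_sB_0=(q-1)B_s+q(RM)^s$. Hence, for $s\ge t$,
$$w_sMw_t=w_{s+t+1},\qquad w_sw_t=\frac{q-1}{\sqrt q}\sum_{i=0}^{t}w_{s+t-2i}+\begin{cases}w_{s-t-1}M,&s>t,\\ I-\mathbf1\mathbf1^\top/(dn'),&s=t.\end{cases}\tag{A.1}$$

An *ear* of a subgraph $Z$ is a path of new edges that starts in $Z$, has distinct new internal vertices, and ends in $Z$ or at one of its own internal vertices. Any walk from $Z$ to $Z$ that uses an edge outside $Z$ contains an ear. If $Z$ has size $O(\log n)$ and $t=O(\log n)$, then
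$$\mathbb E\big[\#\{\text{ears of }Z\text{ with at most }t\text{ edges}\}\mid Z\subseteq G\big]=O(q^t\log^2n/n).\tag{A.2}$$
Indeed, an ear with $s$ edges has $O(\log^2n)$ choices for its first and last half-edges and at most $(dn'q)^{s-1}$ for the others. Each choice occurs with probability at most $2(dn')^{-s}$.

For $\delta=o(1)$, call a $d$-regular multigraph on $n'$ vertices *$\delta$-good* if:

- **(G1)** no connected subgraph with at most $r$ edges has two independent cycles;
- **(G2)** $|\lambda_i|\le2\sqrt q+\delta$ for all $i\ge2$;
- **(G3)** $|\#\{i:\lambda_i\in I\}-n'\rho(I)|\le\delta n^{2/5}$ for every interval $I$.

**Lemma 1.** *For some $\delta=o(1)$, a uniform simple $d$-regular graph is $\delta$-good w.h.p. Every $\delta$-good multigraph satisfies:*

*(a) $A_m(u,v)\le2$ for $m\le r/3$;*

*(b) $\|w_m\|\le C(m+1)e^{C\sqrt\delta\,m}$ for all $m$;*

*(c) $|\operatorname{tr}w_m|+|\operatorname{tr}w_mM|\le n^{2/5+o(1)}$ for $m=O(\log n)$.*

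*Proof.* Properties (G2) and (G3) follow from (3). A violation of (G1) contains two successive ears grown from one vertex, each with at most $r$ edges. By (A.2), this has probability at most $n\cdot n^{-1.8+o(1)}$.

(a) The union of three such walks has at most $r$ edges, and so at most one cycle. In such a graph, a walk is determined by its endpoints, its length and its direction around the cycle.

(b) We use the block decomposition of [20]. Jordan's lemma for the projections $(M+I)/2$ and $(R+I)/d$ splits $\mathbf1^\perp$ orthogonally into invariant spaces of dimension at most two. On each, the eigenvalues of $MR$ are $\pm1$ or roots of $\mu^2-\lambda_i\mu+q$ with $i\ge2$. By (G2), they have modulus at most $\sqrt q\,e^{C\sqrt\delta}$. Unitarily triangularizing each block and using $\|MR\|=q$ gives the bound.

(c) For $m\ge1$, the Ihara–Bass formula [4] gives
$$\operatorname{tr}(MR)^m-q^m=1+n'(d-2)\mathbf1_{m\text{ even}}+\sum_{i\ge2}2q^{m/2}\tau_m(\lambda_i).$$
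Also $\operatorname{tr}A_m-N_m=\sum_{i\ge2}P_m(\lambda_i)$. We have $\int P_m\,d\rho=0$, and (1) gives $\int2q^{m/2}\tau_m\,d\rho=-(d-2)\mathbf1_{m\text{ even}}$. On the interval in (G2), the polynomials $\tau_m$ and $q^{-m/2}P_m$ and their derivatives are at most $n^{o(1)}$. Integration by parts and (G3) therefore bound both centered traces by $q^{m/2}n^{2/5+o(1)}$. The claim follows from
$$\operatorname{tr}B_mM=\operatorname{tr}(MR)^{m+1},\qquad\operatorname{tr}B_m=\operatorname{tr}A_{m+2}-\operatorname{tr}(MR)^{m+2}.$$
The second identity counts closed walks whose last edge reverses their first. ∎

### A.2 Inserting a patch

Fix roots $u,v$, possibly equal, and an integer $g$. A *core* $Z$ is obtained from $\{u,v\}$ by adding fewer than $g$ ears, each with at most $4r$ edges. A *patch* is a core with disjoint trees of depth $\ell$ attached, so that every vertex at distance less than $\ell$ from $Z$ has degree $d$. If an odd number of half-edges remain unused, we attach one more leaf to the first of them. The unused half-edges are the *ports* $1,\dots,L$, and $L$ is even.

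Let $H$ be a configuration-model graph on the remaining vertices. Sample independent uniform half-edges $x_1,\dots,x_{L/2}$ of $H$. Put $h_{2i-1}=x_i$, and let $h_{2i}$ be its partner in $H$. The sample is *separated* if the $h_\alpha$ are distinct and
$$B^H_m(h_\alpha,h_\beta)=0\quad\text{for all }\alpha,\beta\text{ and }m\le2r.$$
In that case, the *glued graph* is formed by deleting the sampled edges and matching port $\alpha$ to $h_\alpha$.

**Lemma 2.** *There is $\delta'=\delta+o(1)$ such that, for every graph property $\mathcal E$,*
$$\mathbb P(G\text{ is }\delta\text{-good and has }\mathcal E)\le n^{-g/2}+4\max_{\text{patch}}\mathbb P(\mathcal E'),$$
*where $\mathcal E'$ is the event that the sample is separated, $H$ is $\delta'$-good, and the glued graph is $\delta$-good and has $\mathcal E$.*

*Proof.* Starting from the roots, add ears of $G$ with at most $4r$ edges for as long as possible. By (A.2), the expected number of sequences of $i\le g$ ears is at most $n^{-i/2}$. So, except with probability $n^{-g/2}$, we stop at a core with no further such ear. Moreover, $\sum_Z\mathbb P(Z\subseteq G)\le2$.

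Condition on $Z\subseteq G$ and expose the patch around it. If $Z$ has no further short ear, the exposed parts are disjoint trees and all ports are matched outside the patch. No outside walk of length at most $2r$ joins a port to a port, since it would extend to a walk from $Z$ to $Z$ of length at most $4r$.

Given the patch and that its ports are matched outside, delete it and join the former partners of ports $2i-1$ and $2i$. This is a bijection onto multigraphs $H$ with an ordered list of $L/2$ oriented, pairwise different edges. Hence $H$ and the list are uniform. Replacing the list by independent samples costs a factor of at most $2$, because $L^2=o(n)$.

It remains to show that $H$ is $\delta'$-good whenever the sample is separated and the glued graph $G$ is $\delta$-good.

For (G1), take a violating subgraph of $H$ of minimum degree at least two. It must contain a sampled edge. Walk from that edge until a vertex repeats, and retrace the initial path if necessary. This returns to a sampled edge within $2r$ steps, contradicting separation.

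For (G3), the adjacency matrices, padded with zeros, differ by rank $O(q^\ell\log n)$. Interlacing applies.

For (G2), let $t=\lfloor r/2\rfloor$. Let $\vartheta(y)$ be $\pi/(2t)$ times the distance in $H$ from $y$ to the sampled edges, capped at $\pi/2$. For a unit vector $f\perp\mathbf1$, put $f_1=f\cos\vartheta$ and $f_2=f\sin\vartheta$. Since $1-\cos(\vartheta(y)-\vartheta(y'))=O(t^{-2})$ along edges,
$$\langle f,A_Hf\rangle=\langle f_1,A_Hf_1\rangle+\langle f_2,A_Gf_2\rangle+O(t^{-2}).$$
By separation, the support of $f_1$ induces a forest, so the first term is at most $2\sqrt q\|f_1\|^2$ in absolute value. The vectors $f_2$ and $f$ differ on $O(Lq^t)=o(n)$ vertices, so $\langle f_2,\mathbf1\rangle=o(\sqrt n)$. The second term is therefore at most $(2\sqrt q+\delta)\|f_2\|^2+o(1)$ in absolute value. Adding the bounds proves (G2). ∎

**Walks inside the patch.** We may assume that the patch satisfies (G1). Let $c_m(b,b')$ count walks of length $m$ from $b$ to $b'$ inside $Z$. Cut them into pieces of length at most $r/3$ and apply the argument of Lemma 1(a). Since $|Z|=O(\log n)$,
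$$c_m(b,b')\le2(2|Z|)^{m/\lfloor r/3\rfloor}\le2q^{m/6}.\tag{A.3}$$

Suppose port $\alpha$ lies at depth $t_\alpha\in\{\ell,\ell+1\}$ above $b_\alpha\in Z$. The walks from the root $v$ that stay in the patch and then cross port $\alpha$ have generating function
$$a_v(\alpha)=z^{t_\alpha+1}\sum_mc_m(v,b_\alpha)z^m.$$
For a half-edge $x$ at a root, $a_x(\alpha)$ counts only those walks that do not start with $x$.

Let $\|\cdot\|_1$ be the sum of the absolute $\zeta$-coefficients, and put $p_\alpha=\|a_u(\alpha)\|_1+\|a_v(\alpha)\|_1$. With constants depending only on $d$ and $g$,
$$L\le Cq^\ell\log n,\quad p_\alpha\le Cq^{-\ell/2},\quad\sum_\alpha p_\alpha^2\le C,\quad\sum_mq^{m/4}[\zeta^m]a_v(\alpha)\le Cq^{-\ell/4}.\tag{A.4}$$
These follow from (A.3). For the third, note that $\|a_v(\alpha)\|_1\le Cq^{-\ell/2}q^{-\operatorname{dist}_Z(v,b_\alpha)/3}$. Each core vertex carries $O(q^\ell)$ ports. The core is a subdivision of a graph with $O(g)$ edges, so it has $O(g)$ vertices at each finite distance from $v$.

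Define the $L\times L$ matrix
$$\bar Y_{\alpha\beta}=\sqrt q\sum_{m\ge0}w_m^H(h_\alpha,h_\beta)\zeta^m.$$

**Lemma 3.** *Suppose the sample is separated, and that $H$ and the glued graph $G$ (on $n'$ vertices) are $o(1)$-good. Let $k=O(\log n)$ and $0<\varepsilon\le10^{-6}$. Assume all entries of $w_m^H$ are at most $n^\varepsilon\omega_m$ in absolute value for $m\le k-2\ell$. Then, for half-edges $x,y$ at the roots and for either root $v$,*
$$\sqrt q\,w_k^G(x,y)=[\zeta^k]\,a_x^\top\bar Ya_y+O\big(q^{-k/3}+n^{-1/50}\omega_k\big),$$
$$q^{-k/2}\big(A_k^G(v,v)-N_k/n'\big)=[\zeta^k]\,a_v^\top\bar Ya_v+O\big(q^{-k/3}+n^{-1/50}\omega_k\big).$$

*Proof.* Write $a,a'$ for the two port vectors. By (A.3), walks that stay in the patch contribute $O(q^{-k/3})$. If $k\le r/3$, there are no other walks. By separation, the centering term and $[\zeta^k]a^\top\bar Ya'$ are then $O(n^{-0.9})$. Assume from now on that $k>r/3$.

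*Step 1: an exact identity.* Let $\mathcal S$ count port-to-port walks lying entirely outside the patch. Let $\mathcal T$ count port-to-port passages through the patch, including both port edges. Let $\Pi$ exchange ports $2i-1$ and $2i$. Cutting walks in $H$ at the sampled edges gives
$$Y:=\Big(\sum_mB_m^H(h_\alpha,h_\beta)z^m\Big)_{\alpha\beta}=(I-z\mathcal S\Pi)^{-1}\mathcal S.$$
Cutting walks in $G$ at the ports shows that those leaving the patch have generating function
$$a^\top(I-\mathcal S\mathcal T)^{-1}\mathcal Sa'=a^\top(I-Y\Delta)^{-1}Ya',\qquad\Delta=\mathcal T-z\Pi.\tag{A.5}$$
This is an identity of rational functions. By (A.3), the entries of $[\zeta^m]\Delta$ are $O(q^{-m/3})$. Each entry of $Y-\bar Y$ is a constant of order $1/n$ times $(1-qz)^{-1}$.

*Step 2: centering.* Put $\varrho=n^{-1/(100k)}$. Then $\varrho\ge q^{-0.31}$, and $\varrho$ is bounded away from $1$. Let $m_1=\max(k-2\ell,2r)\ge k/2$.

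Consider an entry of $\bar Y$ on the disc $|\zeta|\le\varrho$. Separation and the hypothesis bound its terms of degree at most $m_1$ by $O(n^\varepsilon\sigma)$ in total. Lemma 1(b) bounds the remaining terms by $n^{o(1)}\varrho^{m_1}\le n^{-1/200+o(1)}$. Hence $\|\bar Y\|\,\|\Delta\|=o(1)$ on the disc.

On its boundary, $\|Y-\bar Y\|=O(L/n)$ and $\|a\|,\|a'\|=O(1)$. Replacing $Y$ by $\bar Y$ in (A.5) changes its value there by
$$a^\top(I-Y\Delta)^{-1}(Y-\bar Y)(I-\Delta\bar Y)^{-1}a'=O(L/n).$$

Now integrate the full generating function in $G$ against $\zeta^{-k-1}d\zeta/(2\pi i)$ over this circle. Its centered part is analytic in the disc, by (G2). The remaining part is a multiple of $1/(1-qz)$ or $(1+z)/(1-qz)$. It integrates to zero, as one sees by expanding the circle to infinity. So the integral equals the left side of the claim, which is therefore
$$[\zeta^k]\sum_{j\ge0}a^\top(\bar Y\Delta)^j\bar Ya'+O(q^{-k/3})+O(\varrho^{-k}L/n).\tag{A.6}$$
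The last error is $O(n^{-0.9})$.

*Step 3: the terms with $j\ge1$.* Both $a$ and $a'$ are divisible by $\zeta^\ell$, so we may truncate $\bar Y$ at degree $k-2\ell$. Put
$$\nu_m=q^{-m/8}+\sigma^{-1}n^{-1/2},\qquad\|f\|_*=\max_{m\le k}\frac{|[\zeta^m]f|}{\nu_m}.$$
Since $\nu_s\nu_t\le3\nu_{s+t}$, we have $\|ff'\|_*\le3(k+1)\|f\|_*\|f'\|_*$. The entries of $a,a',\Delta$ have norm $O(1)$. Those of the truncated $\bar Y$ have norm $O(n^\varepsilon\sigma)$, by separation for $m\le2r$ and by the hypothesis for $m>2r$.

Summing a geometric series bounds the terms with $j\ge1$ by $n^{2\varepsilon+o(1)}L^4\sigma^2\nu_k$. This is at most $n^{-1/50}\omega_k$, because $\sigma\nu_k\le\omega_k$. ∎

### A.3 Proof of Theorem 1

We prove the following stronger statement for every fixed integer $t\ge0$.

> $(\mathrm I_t)$ For all sequences $n'=(1-o(1))n$ and $\delta=o(1)$, and every $\varepsilon>0$, w.o.p. either $G$ is not $\delta$-good, or $|w_k(x,y)|\le n^\varepsilon\omega_k$ for all $x,y$ and $k\le t\ell$.

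The case $t=0$ is immediate. Assume $(\mathrm I_t)$, and fix $x,y$, a length $k\le(t+1)\ell$, and $\varepsilon\le10^{-6}$. Apply Lemma 2 with the vertices of $x,y$ as roots and with arbitrary $g$. By $(\mathrm I_t)$, we may condition on a $\delta'$-good $H$ satisfying the hypothesis of Lemma 3. It suffices to bound
$$U=[\zeta^k]\,a_x^\top\bar Ya_y=\sum_{i,j}U_{ij}(x_i,x_j),$$
where $U_{ij}$ collects the ports $\alpha\in\{2i-1,2i\}$ and $\beta\in\{2j-1,2j\}$. Put $\pi_i=p_{2i-1}+p_{2i}$. The last estimate in (A.4), together with $\omega_{k-m}\le q^{m/4}\omega_k$, gives
$$|U_{ij}|\le Cn^\varepsilon q^{-\ell/2}\omega_k.\tag{A.7}$$

*Diagonal terms.* The $U_{ii}$ are independent. Their means involve only $\operatorname{tr}w_m^H$ and $\operatorname{tr}w_m^HM$, so Lemma 1(c) gives $|\mathbb EU_{ii}|\le\pi_i^2n^{-3/5+o(1)}$. By (A.7) and Hoeffding's inequality, $|\sum_iU_{ii}|\le n^{2\varepsilon}\omega_k$ w.o.p.

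*Off-diagonal terms.* For $i\ne j$, the function $U_{ij}$ has mean zero in each argument, because $w_m^H$ has zero row sums. Hence
$$D_j=\sum_{i<j}(U_{ij}+U_{ji})$$
are martingale differences. Apply Hoeffding's inequality for each $j$ and each possible value of $x_j$. W.o.p., $\max_{x_j}|D_j|\le n^{2\varepsilon}\omega_k$ for all $j$.

As a function of $x_j$, the difference $D_j$ is a sum of $O(k^2)$ vectors of the form $\gamma\,w_s^H\xi$ or $\gamma\,Mw_s^H\xi$. Here $|\gamma|\le C\pi_j$, and $\xi$ places one coefficient of $a_x(\alpha)$ or $a_y(\alpha)$ at each earlier half-edge $h_\alpha$. If those half-edges are distinct, then $\|\xi\|=O(1)$ by (A.4). Lemma 1(b) then bounds the conditional variance of $D_j$ by $\pi_j^2n^{-1+o(1)}$.

Replace $D_j$ by zero whenever its maximum exceeds the bound above or the earlier half-edges are not distinct. Both conditions depend only on $x_1,\dots,x_{j-1}$, so we still have a martingale. By Freedman's inequality, its final value is at most $n^{3\varepsilon}\omega_k$ in absolute value w.o.p.

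Thus w.o.p. either the sample is not separated or $|U|\le2n^{3\varepsilon}\omega_k$. Apply Lemma 3 and take a union bound over $x,y,k$. Since $g$ is arbitrarily large and $\varepsilon$ arbitrarily small, $(\mathrm I_{t+1})$ follows.

Finally, $A_k(u,v)$ is the sum of $B_{k-2}(x,y)$ over the partners $x,y$ of the half-edges at $u,v$. For $k\ge4\log_qn$ we have $\omega_{k-2}=O(n^{-1/2})$. Conditioning on simplicity and applying Lemma 1 proves the theorem. ∎

### A.4 Proof of Theorem 2

We first record a concentration bound and an identity for the patch.

**Lemma 4.** *Let $\Phi_j=D_1+\dots+D_j$ be a finite martingale in $\mathbb R^\kappa$ with $\|D_j\|\le1/\kappa$. Suppose its conditional covariance matrices satisfy $\|V_j\|\le v_j$ for deterministic $v_j$ with $\sum_jv_j\le C_0$. Let $Q$ be symmetric with $\|Q\|\le1$, and let $0<\eta\le1$. With probability at least $1-4e^{-c\eta^2\kappa}$, where $c=c(C_0)>0$, the final value $\Phi$ satisfies*
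$$\|\Phi\|^2\le(C_0+1)\kappa,\qquad\Big|\Phi^\top Q\Phi-\sum_j\operatorname{tr}QV_j\Big|\le\eta\kappa.$$

*Proof.* Stop when $\|\Phi_j\|^2$ first exceeds $(C_0+1)\kappa$. The process $\Phi_j^\top Q\Phi_j-\sum_{i\le j}\operatorname{tr}QV_i$ is a martingale with steps
$$2\Phi_{j-1}^\top QD_j+D_j^\top QD_j-\operatorname{tr}QV_j.$$
Up to the stopping time, these are $O(1)$ and have conditional variance $O(\kappa v_j)$. Freedman's inequality bounds the probability of a deviation $\eta\kappa$ by $2e^{-c\eta^2\kappa}$. For $Q=I$, stopping forces a deviation of at least $\kappa$, since $\sum_j\operatorname{tr}V_j\le C_0\kappa$. So stopping has probability at most $2e^{-c\kappa}$. ∎

**Lemma 5.** *For $z=q^{-1/2}e^{i\theta}$ and $\lambda=2\sqrt q\cos\theta$,*
$$\sum_\alpha a_u(\alpha)\overline{a_v(\alpha)}=\frac dq\sum_{m\ge0}c_m(u,v)\frac{P_m(\lambda)}{N_m}.$$

*Proof.* By continuity we may assume $\operatorname{Im}z\ne0$. Let $\Lambda$ be the diagonal matrix with entries $d-\deg_Zb$. The series $\mathcal C=\sum_mc_mz^m$ converges by (A.3). Since $\lambda=z^{-1}+qz$, the recursion for non-backtracking walks in $Z$ gives
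$$\mathcal C=\frac{1-z^2}{z}\,\mathcal G,\qquad\mathcal G=(\lambda-A_Z-z\Lambda)^{-1}.$$
The ports above any one unused half-edge of $Z$ satisfy $\sum_\alpha q^{-t_\alpha}=1$. So the left side of the claim is the $(u,v)$ entry of $q^{-1}\mathcal C\Lambda\overline{\mathcal C}$.

Using $\mathcal G-\overline{\mathcal G}=(z-\bar z)\mathcal G\Lambda\overline{\mathcal G}$, this entry equals $\sum_mc_m(u,v)\psi_m$, where
$$\psi_m=\frac{\operatorname{Im}\big(z^{m+1}(1-\bar z^2)\big)}{\operatorname{Im}z}.$$
We have $\psi_0=d/q$, $\psi_1=\lambda/q$ and $q\psi_{m+1}=\lambda\psi_m-\psi_{m-1}$. The sequence $(d/q)P_m/N_m$ has the same initial values and recursion. ∎

*Proof of the theorem.* We may assume $\eta\le1$. Fix $u,v$, take $\varepsilon=10^{-6}$ and $K\ge20\log_qn$, and apply Lemma 2 with $g=5$. By Appendix A.3, we may condition on a good $H$ whose matrices $w_m=w_m^H$ have entries at most $n^\varepsilon\omega_m$ for all $m\le4K+2J+1$. Let $n_H=(1-o(1))n$ be its number of vertices.

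*Step 1: reduction to a martingale.* Put
$$b^v_{\alpha\beta}(\zeta)=\tfrac{\sqrt q}{2}F(\zeta)\,a_v(\alpha)\,a_v(\beta)=\sum_mb^v_{\alpha\beta,m}\zeta^m,$$
and define $b^u_{\alpha\beta}$ likewise. Then $\|b^v_{\alpha\beta}\|_1\le Cp_\alpha p_\beta$. The coefficients beyond $m_0=\lfloor10\log_qn\rfloor$ have total absolute value $O(n^{-3})$.

Since $[\zeta^m]F=O(q^{-m/2})$, equation (1) and Lemma 3 give, for $K<k\le2K+J$,
$$X_k(v)=\sqrt n\sum_{\alpha,\beta}\sum_{m\le m_0}b^v_{\alpha\beta,m}\,w_{k-m}(h_\alpha,h_\beta)+O(n^{-1/50}).\tag{A.8}$$
The same holds for $u$. Collect the main terms for both roots in a vector of dimension $\kappa=2(K+J)$, and split it as $\sum_{i,j}U_{ij}$ as in Appendix A.3.

Every index $k-m$ in (A.8) is at least $10\log_qn$. Hence each coordinate of $U_{ij}$ is at most $Cn^\varepsilon\pi_i\pi_j$. By Lemma 1(c), Hoeffding's inequality and $\sum_i\pi_i^4=O(q^{-\ell})$, every coordinate of $\sum_iU_{ii}$ is $O(n^{-10^{-5}})$ w.o.p.

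The remaining terms form a martingale with steps $D_j=2\sum_{i<j}U_{ij}$. Hoeffding's inequality shows that w.o.p., for all $j$,
$$\max_{x_j}\|D_j\|\le n^{2\varepsilon}\pi_j\le1/\kappa.$$
Replace $D_j$ by zero if this fails or if the earlier samples are not separated. On the event in Lemma 2, this changes nothing, up to an event of probability $O(n^{-D})$ for every $D$.

*Step 2: conditional covariances.* Suppose the earlier samples are separated. For earlier ports $\alpha,\alpha'$, we have $w_m(h_\alpha,h_{\alpha'})=O(n^\varepsilon\sigma)$ for every $m\le4K+2J+1$. This follows from separation when $m\le2r$, and from the entry bound otherwise. The earlier half-edges are closed under taking partners, so (A.1) gives, for $s,t\le2K+J$,
$$(w_sw_t)(h_\alpha,h_{\alpha'})=\mathbf1_{s=t}\mathbf1_{\alpha=\alpha'}+O(n^{-1/50}),\qquad(w_sMw_t)(h_\alpha,h_{\alpha'})=O(n^{-1/50}).$$
Averaging over the uniform half-edge $x_j$ produces exactly these products, divided by $dn_H$. Therefore
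$$V_j\big((u,k),(v,k')\big)=\frac{4n}{dn_H}\sum_{\substack{\alpha\le2j-2\\ \beta\in\{2j-1,2j\}}}\ \sum_{\substack{m,m'\le m_0\\ k-m=k'-m'}}b^u_{\alpha\beta,m}b^v_{\alpha\beta,m'}+O(\pi_j^2Ln^{-1/50}).\tag{A.9}$$
The same formula holds for the other pairs of roots.

For fixed $\alpha,\beta$, the inner sums form the Gram matrix of the shifts of two sequences. By Young's convolution inequality, its norm is at most $\|b^u_{\alpha\beta}\|_1^2+\|b^v_{\alpha\beta}\|_1^2$. The error term in (A.9) has norm $o(\pi_j^2)$. Thus $\|V_j\|\le C\pi_j^2$, and Lemma 4 applies with $C_0$ depending only on $d$. In particular, $C_0$ does not depend on the constant in $K$.

*Step 3: total covariance.* Sum (A.9) over $j$. Each unordered pair of ports from different samples occurs once. Including pairs from the same sample costs $O(\sum_i\pi_i^4)=o(1)$, and removing the cutoff $m_0$ also costs $o(1)$. By Parseval's identity, the sum is
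$$\frac2d\cdot\frac q4\cdot\frac1{2\pi}\int_0^{2\pi}|F(e^{i\theta})|^2\Big(\sum_\alpha a_u(\alpha)\overline{a_v(\alpha)}\Big)^2e^{i(k'-k)\theta}\,d\theta+o(1).$$
By separation, $c_m(u,v)=A^G_m(u,v)$ for $m\le r/3$. By (A.3) and $|P_m|\le2(m+1)q^{m/2}$ on the support of $\rho$, the larger $m$ contribute $o(1)$ in Lemma 5. The sum over $\alpha$ is therefore $(d/q)s_{uv}(\lambda)+o(1)$. With (2), we obtain
$$\sum_jV_j\big((u,k),(v,k')\big)=\int s_{uv}^2\,\tau_{|k-k'|}\,d\rho+o(1).$$

*Step 4: concentration.* Each of $KS_0(u,v),\dots,KS_J(u,v)$ is a quadratic form of norm at most one in the feature vector. By Step 1, this vector differs from the final value of the martingale by $o(1)$ in norm.

Apply Lemma 4 with accuracy $\eta/5$. If the constant in $K=\lceil C\log n\rceil$ is large enough, the required estimates fail with probability at most $n^{-3}$. By Lemma 2, the probability that $G$ is good and fails at $(u,v)$ is $O(n^{-5/2})$. Take a union bound over pairs, condition on simplicity, and apply Lemma 1. Equation (4) follows from the orthogonality of the $P_m$. ∎

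### A.5 Proof of Theorem 3

By Lemma 1, w.h.p. $A_m(u,v)\le2$ for all $u,v$ and all $m\le r/3$.

First let $d\ge7$. For adjacent vertices, the sum in (4) is at least $1/d$. For distinct non-adjacent vertices, it is at most
$$\sum_{m\ge2}\frac4{dq^{m-1}}=\frac4{d(d-2)}\le\frac{0.8}d.$$
Theorem 2 with $\eta=1/(20d)$ gives the threshold rule.

Now let $d\ge3$ be arbitrary. Give $\mathcal A=\{0,1,2\}^{\{0,1,2,\dots\}}$ the compact product topology. For $a\in\mathcal A$, put
$$s_a=\sum_ma_m\frac{P_m}{N_m},\qquad\mu_j(a)=\int s_a^2\,\tau_j\,d\rho.$$
On a connected complex neighborhood of the support of $\rho$, we have $|P_m|\le Cq^{3m/4}$. So each $s_a$ is analytic there, and each $\mu_j$ is continuous.

If $\mu_j(a)=\mu_j(b)$ for all $j$, then $s_a^2=s_b^2$, and analyticity gives $s_a=\pm s_b$. Orthogonality gives $a=\pm b$. As both sequences are nonnegative, $a=b$.

The pairs $(a,b)$ with $(a_0,a_1)\ne(b_0,b_1)$ form a compact set. It is covered by the increasing open sets
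$$\Big\{\max_{j\le J}|\mu_j(a)-\mu_j(b)|>1/J\Big\},\qquad J=1,2,\dots,$$
so one of them contains it. Fix that $J$, and put $\eta=1/(5J)$ and $\mu=(\mu_0,\dots,\mu_J)$. Choose a finite subset of $\mathcal A$ whose image is an $\eta$-net of $\mu(\mathcal A)$ in the maximum norm. These choices depend only on $d$.

Take $K$ from Theorem 2 and $t\ge2K+J$. The decoder computes $(S_0(u,v),\dots,S_J(u,v))$, finds the nearest net point $\mu(b)$, and outputs $(b_0,b_1)$. Let $a$ be the sequence $(A_m(u,v))_{m\le r/3}$, extended by zeros. Theorem 2 gives $\|\mu(a)-\mu(b)\|_\infty\le3\eta<1/J$. Hence the output is $(\mathbf1_{u=v},A(u,v))$.

For stability, note that $X_k$ has degree $O(\log n)$ as a polynomial in $A/d$. Its coefficients in terms of the return probabilities therefore have total absolute value $n^{O(1)}$. For large $C'$, perturbations of size $n^{-C'}$ change every $S_j$ by $o(1)$, which preserves the strict inequalities above. ∎

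### A.6 Proof of Theorem 4

The vector $\mathrm{RW}_t(v)$ is determined by the integers $A_k(v,v)\le d^t$ for $1\le k\le t$. Call $v$ exceptional if one of them is nonzero. Such a vertex has an ear with at most $t$ edges. By (A.2) and Markov's inequality, w.h.p. at most $n^{1-\varepsilon/2}$ vertices are exceptional.

All other vertices have the same encoding. So w.h.p. the histogram belongs to a fixed set of size
$$\exp\big(O(n^{1-\varepsilon/2}\log^2n)\big)=e^{o(n)}.$$
There are $n^{dn/2}e^{O(n)}$ labeled $d$-regular graphs [6], and each isomorphism class contains at most $n!$ of them. A decoder outputs one class per histogram. Its success probability is therefore at most
$$o(1)+e^{O(n)}\,n!\,n^{-dn/2}=o(1),$$
since $d\ge3$. ∎
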